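# SHARP LIMITS OF ROBUSTNESS FOR MARKOV CHAINS AND CONSENSUS-BASED MULTI-AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized multi-agent reinforcement learning (MARL) involves two Markov chains: the environment, and the weight matrix with which agents average their estimates. In this paper, we ask how robust such a chain can be when each row may be perturbed within an arbitrary $f$-divergence ball. For reversible chains, we show that the worst-case long-run cost dominates a higher moment of the nominal cost, and we find the best exponent and the best constant. For contamination, total variation and KL balls, we identify the exact degree of irreversibility at which this obstruction disappears, and we prove that the transition is discontinuous. Without reversibility, we determine the optimal trade-off between speed and robustness. In the best network with $N$ agents and mixing time $\tau$, an attacker can multiply one agent's influence by $(N/\tau)^{\theta+o(1)}$, for an explicit $\theta$. Consequently, on every symmetric network, an attacker who forges no message can drive multi-agent robust Q-learning to a policy that earns a polynomially small fraction of the optimal value.

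***Index Terms*—** Distributionally robust, $f$-divergence, average consensus, reversible Markov chain, mixing time

## 1. INTRODUCTION

Robust MARL is motivated in large part by the exposure of wireless links to perturbations and attacks. The multi-agent robust Q-learning (MARQ) algorithm of [1] guards against an uncertain transition kernel, but it takes the weights on the links to be exact. These weights form a Markov chain, and its stationary distribution decides how much each agent's reward counts. The environment and the network therefore raise the same question: if every transition can be perturbed slightly, how far can long-run behavior be moved, and can a good design prevent it?

Robust Markov decision processes were introduced in [2, 3]. Model-free methods were given for contamination sets in [4], and for support-preserving contamination in [5]. Byzantine attacks on decentralized Q-learning were studied in, e.g., [6]. Perturbation theory, e.g., [7], bounds the sensitivity of a given chain from above. Lower bounds that hold for whole classes of chains come from the study of biased random walks, which in our terms have support-preserving contamination of level $\rho$. Building on [8], Azar et al. [9] conjectured that a vertex of an undirected graph with stationary probability $p$ can be raised to probability $p^{1-\rho}$. The closest work to ours is [10], which amended the conjecture to $p^{1-\rho+o(1)}$ and proved the bound $p^{1-\rho}/(16t_{\rm mix})$, with $t_{\rm mix}$ the mixing time of the lazy walk. Cover times in this model were studied in [11, 12]. These results concern one uncertainty set and walks on undirected graphs. They do not address KL or $\chi^2$ balls, irreversible dynamics, or the design of the most robust network.

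In this paper, we treat all support-preserving $f$-divergence balls, all nonnegative costs, and both reversible and irreversible chains. We make four contributions. First, we prove that birth–death chains are exactly the most robust reversible chains, which gives a sharp moment inequality (Theorem 1). Second, we locate the critical degree of irreversibility. Below it, amplification is polynomial with an exponent bounded away from zero. Above it, amplification can be bounded (Theorem 2). Third, we bound the robustness of every chain in terms of its mixing time, and we construct networks that attain the exponent for all agents at once (Theorems 3 and 4). Fourth, we derive the consequences for MARQ (Theorem 5).

## 2. PROBLEM MODEL

This section defines the uncertainty sets, the exponents they determine, and the attack on MARQ.

Let $P$ be an irreducible transition matrix on a finite set, with rows $P_x$ and stationary distribution $\mu$. Write $\|g\|_q=(\mathbb E_\mu |g|^q)^{1/q}$. Fix $\rho\ge0$ and a convex, lower semicontinuous $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$. The uncertainty set around a distribution $p$ is

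$$
\mathcal U(p)=\Big\{\nu\ll p:\ \sum_{y:\,p(y)>0}p(y)f\big(\nu(y)/p(y)\big)\le\rho\Big\},\tag{1}
$$

where $\nu$ ranges over probability distributions. This covers total variation, KL, $\chi^2$ and Hellinger balls. Contamination corresponds to $f=0$ on $[1-\rho,\infty)$ and $f=\infty$ elsewhere. The condition $\nu\ll p$ forbids new transitions and new links. Our lower bounds remain true without it.

An *attack* is a transition matrix $W$ with $W_x\in\mathcal U(P_x)$ for every $x$. The worst-case long-run value of a cost $g\ge0$ is

$$
J(P,g)=\max\{\mathbb E_w g:\ w\text{ is stationary for some attack }W\}.\tag{2}
$$

The set $\mathcal U(p)$ is compact and contains $p$. By Jensen's inequality, the family is *jointly convex*: if $\nu_j\in\mathcal U(p_j)$, then $\sum_j t_j\nu_j\in\mathcal U(\sum_j t_jp_j)$ for any mixture weights $t_j$. For $0<u<1$, define

$$
\varphi(u)=\max\{v:(v,1-v)\in\mathcal U((u,1-u))\},\qquad 
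\beta\Big(\frac{1-u}{u}\Big)=\frac{1-\varphi(u)}{\varphi(u)},
$$

and put $\varphi(1)=1$. Jensen's inequality also gives

$$
\nu(E)\le\varphi(p(E))\quad\text{for all }\nu\in\mathcal U(p)\text{ and }p(E)>0.\tag{3}
$$

We have $u\le\varphi(u)\le1$, and $\varphi$ is concave by joint convexity. Hence $\varphi$ is continuous, nondecreasing, and strictly increasing until it reaches 1. It follows that $\beta$ is continuous and nondecreasing, with $\beta(b)\le b$.

Two exponents govern our results:

$$
\begin{aligned}
\kappa_{\rm mix}&=\min\{\kappa\ge0:\ \varphi(u)\ge u^\kappa\text{ for all }u\in(0,1)\},\\
\kappa_{\rm rev}&=\min\{\kappa\ge0:\ \beta(b)\le b^\kappa\text{ for all }b>0\}.
\end{aligned}\tag{4}
$$

The first measures what one step of attack does to probabilities, and the second what it does to odds. Since $u^\kappa+(1-u)^\kappa\ge1$ for $\kappa\le1$, we have $\kappa_{\rm rev}\le\kappa_{\rm mix}\le1$.

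The *imbalance* of $P$ is the least $\Lambda\in[1,\infty]$ such that $\mu(x)P(x,y)\le\Lambda\,\mu(y)P(y,x)$ for all $x,y$. Reversible chains have imbalance 1. For aperiodic $P$, let

$$
t_{\rm mix}=\min\{t\ge1:\max_x d_{TV}(P^t(x,\cdot),\mu)\le1/4\}.
$$

After $jt_{\rm mix}$ steps, this distance is at most $2^{-j}$ [13, Chapter 4].

A *network* is an irreducible, aperiodic, doubly stochastic $N\times N$ matrix $G$, whose links may be directed. Its *amplification* is

$$
\operatorname{Amp}(G)=N\max_i J(G,\mathbf 1_{\{i\}}).
$$

This is the largest factor by which an attack can raise an agent's weight above $1/N$.

In MARQ [1], agent $i$ has a private reward $r^{(i)}(s,a)\in[0,1]$ and a table $Q^{(i)}_t$. Let $V_t^{(i)}(s)=\max_aQ_t^{(i)}(s,a)$. The agent obtains $\bar Q^{(i)}_{t+1}$ by moving the entry $(s_t,a_t)$, with step size $\alpha_t$, toward

$$
r^{(i)}(s_t,a_t)+\gamma(1-R)V_t^{(i)}(s_{t+1})+\gamma R\min_sV_t^{(i)}(s).\tag{5}
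$$

Here $\gamma$ is the discount factor and $R$ is the contamination level of the environment. The agent then sets $Q_{t+1}^{(i)}=\sum_jG_{ij}\bar Q^{(j)}_{t+1}$. The *team value* of a policy is its robust value for the reward $\bar r=\frac1N\sum_ir^{(i)}$. An attack on the links replaces $G$ by a fixed attack $W$. All agents remain honest, and no message is altered.

## 3. LIMITS OF ROBUSTNESS FOR MARKOV CHAINS

In this section, we first reduce lower bounds on $J$ to inequalities about a single biased coin. We then apply the reduction to three classes of chains.

**Lemma 1.** *For every $\lambda>J(P,g)$, there is a function $h$ such that*

$$
g(x)+\max_{\nu\in\mathcal U(P_x)}\mathbb E_\nu h\le\lambda+h(x)\quad\text{for all }x.\tag{6}
$$

*Proof.* For $\gamma\in(0,1)$, let $V_\gamma$ be the fixed point of the contraction $V\mapsto g+\gamma\max_\nu\mathbb E_\nu V$. Let $W_\gamma$ be a maximizing attack, and let $x_\gamma$ maximize $V_\gamma$. The distribution $w_\gamma=(1-\gamma)\delta_{x_\gamma}(I-\gamma W_\gamma)^{-1}$ satisfies

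$$
\mathbb E_{w_\gamma}g=(1-\gamma)\max V_\gamma,\qquad w_\gamma=(1-\gamma)\delta_{x_\gamma}+\gamma w_\gamma W_\gamma .
$$

As $\gamma\to1$, every limit point of $(W_\gamma,w_\gamma)$ is feasible in (2). Thus $(1-\gamma)\max V_\gamma\le\lambda$ for $\gamma$ near 1, and $h=\gamma V_\gamma$ satisfies (6). □

For a function $Z$, write $\sigma_p(Z)=\min_{\nu\in\mathcal U(p)}\mathbb E_\nu Z$. The next lemma uses the standard extreme-point argument for a single moment constraint.

**Lemma 2.** *For any $p$ and $Z$, the distribution $p$ is a mixture of distributions $p_j$, each with at most two atoms, such that $\sigma_{p_j}(Z)\ge\sigma_p(Z)$.*

*Proof.* By joint convexity, $p'\mapsto\sigma_{p'}(Z)$ is convex on the simplex over the support of $p$. The point $p$ is in the relative interior, so this function has an affine minorant $\ell$ that is tight at $p$. The part of the simplex where $\ell=\ell(p)$ is a polytope containing $p$. Its vertices $p_j$ have at most two atoms, and $\sigma_{p_j}(Z)\ge\ell(p_j)=\sigma_p(Z)$. □

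**Lemma 3.** *Let $k:\mathbb R\to\mathbb R$ be convex and nonnegative on $[0,\infty)$, with $k(0)=0$. Suppose that*

$$
k(-\beta(b)y)\ge-b\,k(y)\quad\text{for all }b>0,\ y\ge0.\tag{7}
$$

*If $\lambda$ and $h$ satisfy (6), then*

$$
\mathbb E_\mu k(g)\le\sum_{x,y}\mu(x)P(x,y)\,k\big(\lambda+h(x)-h(y)\big).\tag{8}
$$

*Proof.* We claim that $\sigma_p(Z)\ge z\ge0$ implies $\mathbb E_pk(Z)\ge k(z)$. By Lemma 2, we may assume that $p$ has at most two atoms. If $Z\ge0$ on them, the claim follows from Jensen's inequality, since $\mathbb E_pZ\ge z$ and $k$ is nondecreasing on $[0,\infty)$.

Otherwise, $Z=-a<0$ with probability $u\in(0,1)$, and $Z=d$ with probability $1-u$. The hypothesis gives $(1-\varphi(u))d\ge\varphi(u)a+z$, so $\varphi(u)<1$. Put $b=(1-u)/u$ and $y=a/\beta(b)$. Then $d\ge y+z/(1-u)$. A convex function vanishing at 0 is superadditive on $[0,\infty)$ and satisfies $k(tz)\ge tk(z)$ for $t\ge1$. Hence

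$$
(1-u)k(d)\ge(1-u)k(y)+k(z).
$$

By (7), $uk(-a)\ge-(1-u)k(y)$. Adding these inequalities proves the claim.

Apply the claim with $p=P_x$, $Z=\lambda+h(x)-h$ and $z=g(x)$, and average over $\mu$. □

We begin with reversible chains. For $\mathbf b=(b_1,\dots,b_m)$, with $m\ge0$ and $b_i>0$, define

$$
X(\mathbf b)=\sum_{j=0}^m\prod_{i\le j}b_i,\qquad 
X'(\mathbf b)=\sum_{j=0}^m\prod_{i\le j}\beta(b_i),\qquad 
C_\kappa=\sup_{\mathbf b}\frac{X'(\mathbf b)}{X(\mathbf b)^\kappa}.
$$

**Theorem 1** (Reversible Chains)**.** *For every uncertainty set (1) and every $\kappa\in(0,1)$,*

$$
\inf_{P\text{ reversible}}\ \inf_{g\ge0,\ g\ne0}\ \frac{J(P,g)}{\|g\|_{1/\kappa}}=\frac{2^{\kappa-1}}{C_\kappa}.\tag{9}
$$

*The infimum is unchanged if $P$ is restricted to birth–death chains and $g$ to the indicator of an endpoint. It is positive if and only if $\kappa\ge\kappa_{\rm rev}$.*

Suppose $0<\kappa_{\rm rev}<1$. Then any event of stationary probability $p$ can be given probability at least $cp^{\kappa_{\rm rev}}$. The constant $c$ does not depend on the size, degrees or mixing time of the chain. For contamination, $\kappa_{\rm rev}\le\kappa_{\rm mix}=1-\rho$, so the bound proposed in [10, Conjecture 4.2] is a special case.

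The theorem also limits what can be learned from one trajectory. Let $\mu(S)=p$. A stationary trajectory of $T\le1/(2p)$ states misses $S$ with probability at least $1/2$, and then the costs $0$ and $\mathbf 1_S$ produce the same data. For one of these costs, any estimate of $J$ errs by at least $cp^{\kappa_{\rm rev}}/2$ with probability at least $1/4$. This gives an error of order at least $T^{-\kappa_{\rm rev}}$ on *every* reversible chain that has a set of probability between $1/(4T)$ and $1/(2T)$.

*Proof. Upper bound in (9).* Consider the walk on $\{0,\dots,m+1\}$ in which the edge $\{j,j+1\}$ has weight $a_j=\prod_{i\le j}b_i$. Then $\mu(0)=1/(2X)$, and each state $j\in\{1,\dots,m\}$ steps down with probability $1/(1+b_j)$.

Take an attack with stationary distribution $w$. The stationary flow $a_j'$ along $\{j,j+1\}$ is the same in both directions. By (3), $a_j'\ge\beta(b_j)a'_{j-1}$. Since $w(0)=a_0'$ and $2\sum_ja_j'=1$, we obtain $w(0)\le1/(2X')$. For $g=\mathbf 1_{\{0\}}$, the ratio in (9) is therefore at most $2^{\kappa-1}X^\kappa/X'$.

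*Lower bound in (9).* Assume $C_\kappa<\infty$. Let $\mathcal B$ consist of $(0,0)$ and all points $(X(\mathbf b),X'(\mathbf b))$. Let $F$ be the least concave majorant of $\mathcal B$ on $[0,\infty)$. We have $1\le X'\le X$, the point $(1,1)$ is in $\mathcal B$, and $X$ is unbounded. Therefore

$$
\min\{x,1\}\le F(x)\le\min\{x,C_\kappa x^\kappa\}.
$$

Being concave and nonnegative, $F$ is nondecreasing.

Prepending $b$ to a sequence shows that $\mathcal B$ is closed under $(x,x')\mapsto(1+bx,1+\beta(b)x')$. If $\beta(b)>0$, the function $x\mapsto(F(1+bx)-1)/\beta(b)$ is thus a concave majorant of $\mathcal B$. Consequently,

$$
F(1+bx)\ge1+\beta(b)F(x).\tag{10}
$$

This also holds when $\beta(b)=0$.

For $\delta\in(0,1)$, let $F_\delta(x)=(1-\delta)F(x)+\delta x$. This is an increasing concave bijection of $[0,\infty)$, and it satisfies (10) because $\beta(b)\le b$. Its inverse $k$ is convex, equals the identity on $[0,1]$, and satisfies

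$$
k(1+\beta(b)y)\le1+b\,k(y).
$$

Extend it by $k(-y)=1-k(1+y)$ for $y>0$. Then (7) holds, and $k(y)+k(1-y)=1$ for every real $y$.

Suppose $J(P,g)<1/2$, and apply Lemmas 1 and 3 with $\lambda=1/2$. By reversibility, the pairs $(x,y)$ and $(y,x)$ carry equal weight in (8), and their values of $k$ sum to 1. Thus $\mathbb E_\mu k(g)\le1/2$. Since $g=F_\delta(k(g))\le C_\kappa k(g)^\kappa+\delta k(g)$,

$$
\|g\|_{1/\kappa}\le2^{-\kappa}C_\kappa+\frac{\delta}{2\min_x\mu(x)} .
$$

Letting $\delta\to0$ and rescaling $g$ proves (9).

*Finiteness of $C_\kappa$.* If $\kappa<\kappa_{\rm rev}$, then $\beta(b)>b^\kappa$ for some $b$, and necessarily $b>1$. The constant sequence of length $m$ has $X'\ge\beta(b)^m$ and $X\le b^{m+1}/(b-1)$. Hence $C_\kappa=\infty$.

Now let $\kappa_{\rm rev}\le\kappa<1$. Then $\beta(1)<1$. Otherwise, the nonnegative concave function $\varphi(u)-u$ would vanish at $1/2$, hence everywhere, and $\kappa_{\rm rev}$ would equal 1. Choose $B>1$ and $s\in(0,1)$ with $\beta(B)\le s$. Choose $\eta\in(0,1-\kappa)$ with $s^{1-\kappa-\eta}\le B^{-\eta}$. For $b\le B$,

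$$
\beta(b)\le\min\{b,s\}\le b^{\kappa+\eta}B^{-\eta}.
$$

Together with $\beta(b)\le b^\kappa$, this gives $\beta(b)\le b^{\kappa+\eta}\max\{b,B\}^{-\eta}$ for all $b$. Put $A_j=\prod_{i\le j}\max\{b_i,B\}$. As $a_j\le\min\{A_j,X\}$,

$$
\prod_{i\le j}\beta(b_i)\le\min\{A_j^\kappa,\ X^{\kappa+\eta}A_j^{-\eta}\}.
$$

Sum the first bound over $A_j\le X$ and the second over $A_j>X$. Since $A_{j+1}\ge BA_j$, we get $C_\kappa\le(1-B^{-\kappa})^{-1}+(1-B^{-\eta})^{-1}$. □

We next ask how much irreversibility is needed to escape Theorem 1. Section 5 verifies the following assumption for contamination and total variation with $0<\rho<1/2$, and for KL with every $\rho>0$.

**Assumption 1.** *There are $\Lambda_*>1$ and $\kappa_*\in(0,1)$ such that $\beta(\Lambda_*)=1$ and $\beta(b)\le(b/\Lambda_*)^{\kappa_*}$ for all $b>0$.*

**Theorem 2** (Critical Imbalance)**.** *Let Assumption 1 hold.*

*a. If $1\le\Lambda<\Lambda_*$, there is $c>0$ such that $J(P,g)\ge c\|g\|_{1/\kappa_*}$ for all $g\ge0$ and all chains of imbalance at most $\Lambda$.*

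*b. If $\Lambda>\Lambda_*$, let $P$ be the walk on a ring of $N\ge3$ states that steps forward with probability $\Lambda/(1+\Lambda)$ and backward otherwise. Every stationary distribution $w$ of every attack satisfies*

$$
\frac{\min_iw_i}{\max_iw_i}\ge\zeta:=1-2\varphi\Big(\frac1{1+\Lambda}\Big)>0 .
$$

The exponent in part a does not depend on $\Lambda$. Thus the unavoidable amplification of an event of probability $p$ is of order at least $p^{-(1-\kappa_*)}$ at every imbalance below $\Lambda_*$, and it is bounded at every imbalance above $\Lambda_*$.

*Proof.* For part a, put $q=1/\kappa_*$ and $k(y)=y_+^q-\Lambda_*(-y)_+^q$. Assumption 1 gives (7). Suppose $J(P,g)<1$, and use (8) with $\lambda=1$. If $d=h(x)-h(y)>0$, the pairs $(x,y)$ and $(y,x)$ together contribute at most

$$
\mu(y)P(y,x)\big[\Lambda(1+d)^q+1-\Lambda_*(d-1)_+^q\big].
$$

Because $\Lambda<\Lambda_*$, the bracket has a finite supremum $C\ge1$ over $d\ge0$. A pair with $d=0$ contributes only its weight. Hence $\mathbb E_\mu g^q\le C$, and rescaling $g$ proves part a.

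For part b, $\zeta>0$ because $\varphi(1/(1+\Lambda_*))=1/2$ and $\varphi$ is strictly increasing below 1. Under any attack, forward probabilities are at least $(1+\zeta)/2$, and backward probabilities are at most $(1-\zeta)/2$. By stationarity, the net flow

$$
I=w_iW_{i,i+1}-w_{i+1}W_{i+1,i}
$$

does not depend on $i$. At a maximizer of $w$, it gives $I\ge\zeta\max_iw_i$. At a minimizer, it gives $I\le\min_iw_i$. □

The ring is robust but mixes slowly. The next theorem shows that slow mixing is necessary.

**Theorem 3** (General Chains)**.** *Let $\kappa\in(0,1)$ with $\kappa\ge\kappa_{\rm mix}$. There is $c>0$, depending only on $\kappa$, such that every irreducible aperiodic $P$ and every $g\ge0$ satisfy*

$$
J(P,g)\ge c\,t_{\rm mix}^{-(1-\kappa)}\,\|g\|_{1/\kappa}.\tag{11}
$$

For contamination and an event of probability $p$, the bound is $cp^{1-\rho}t_{\rm mix}^{-\rho}$. It is informative until $t_{\rm mix}$ has order $1/p$, whereas the bound of [10] is informative only up to order $p^{-\rho}$. The first step of the proof extends [10, Lemma 3.5] to all sets (1).

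*Proof.* Put $q=1/\kappa$. We first show that every $h\ge0$ and every distribution $p$ satisfy

$$
(\mathbb E_ph^q)^{1/q}\le\max_{\nu\in\mathcal U(p)}\mathbb E_\nu h.\tag{12}
$$

By Lemma 2 with $Z=-h$, it suffices to treat two atoms. Let their values be $h_0\le h_1$, with mass $u$ on $h_1$. By Minkowski's inequality, the left side is at most $h_0+(h_1-h_0)u^\kappa$. This is at most $h_0+(h_1-h_0)\varphi(u)$, which is the right side.

Suppose $J(P,g)<1$. Take $h$ from Lemma 1 with $\lambda=1$, shifted so that $\min h=h(x_0)=0$. By (6) and (12),

$$
g^q+Ph^q\le(1+h)^q.\tag{13}
$$

Integrating against $\mu$ gives

$$
\mathbb E_\mu g^q\le\mathbb E_\mu[(1+h)^q-h^q]\le q\,\mathbb E_\mu(1+h)^{q-1}.
$$

Also, (13) and Minkowski's inequality give $(P^th^q)(x_0)\le t^q$ by induction on $t$. For $z\ge1$, take $t=jt_{\rm mix}$ with $j=\lceil z^{1/(2q)}\rceil$. Markov's inequality yields

$$
\mu(h>zt_{\rm mix})\le(j/z)^q+2^{-j}\le2^qz^{1/2-q}+2^{-z^{1/(2q)}}.
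$$

The right side is integrable against $z^{q-2}\,dz$ on $[1,\infty)$. Therefore $\mathbb E_\mu(1+h)^{q-1}\le Ct_{\rm mix}^{q-1}$, where $C$ depends only on $q$. Taking $q$-th roots and rescaling $g$ proves (11). □

## 4. MULTI-AGENT ROBUST Q-LEARNING OVER ATTACKED LINKS

In this section, we find the most robust networks of a given speed, and then return to MARQ.

A symmetric network is reversible. Theorem 1 therefore gives

$$
\operatorname{Amp}(G)\ge cN^{1-\kappa}\quad\text{for every symmetric }G\tag{14}
$$

whenever $\kappa\in(0,1)$ and $\kappa\ge\kappa_{\rm rev}$. Slowing a symmetric network down cannot remove this amplification. For general networks it can. Let $A^*(N,\tau)$ be the infimum of $\operatorname{Amp}(G)$ over networks with at least $N$ agents and $t_{\rm mix}\le\tau$.

**Theorem 4** (Optimal Networks)**.** *Suppose $0<\kappa_{\rm mix}<1$, and put $\theta=1-\kappa_{\rm mix}$. For every $\eta>0$, there are $c,C>0$ such that*

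$$
c\,(N/\tau)^{\theta}\le A^*(N,\tau)\le C\,(N/\tau)^{\theta+\eta}\tag{15}
$$

*whenever $N\ge2$ and $C\log N\le\tau\le N$.*

For contamination, $\theta=\rho$. Unlike the birth–death chains of Theorem 1, which protect one state, the network must protect every agent. We use a de Bruijn shift register whose symbols are chosen by gradual elimination, an idea borrowed from baton passing [14].

*Proof.* The lower bound is (11) with $g=\mathbf 1_{\{i\}}$. In the upper bound, all constants may depend on $\eta$ and on the uncertainty set.

*Parameters.* Choose $u\in(0,1)$ with $\log\varphi(u)/\log u>\kappa_{\rm mix}-\eta/2$. For an integer $m\ge1$, put

$$
n_j=\lceil u^{j-m}\rceil\quad(0\le j\le m),\qquad K=n_0,\qquad\psi=\prod_{j=1}^m\varphi(n_j/n_{j-1}).
$$

As $m\to\infty$, continuity gives $m^{-1}\log\psi\to\log\varphi(u)$, while $m^{-1}\log K\to-\log u$. Fix $m$ large enough that $K\psi\le K^{\theta+\eta/2}$. Let $n,d\ge1$ be integers, and put $L=2^d$.

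*Construction.* We first define a clock. It is a cycle of stages, each consisting of two directed paths called lanes. From the end of a lane, the clock enters a uniformly chosen lane of the next stage. This chain is doubly stochastic. The stages are, in order:

- $m$ selection stages, whose lanes have one node each;
- one long stage, whose lanes have $L$ nodes each;
- for each $0\le i<d$, a stage whose lanes have $1$ and $1+2^i$ nodes.

The clock has between $L$ and $O(L)$ nodes. One round through the stages lasts $m+L+d+U$ steps, where $U$ is uniform on $\{0,\dots,L-1\}$.

An agent is a triple consisting of a word $x\in[K]^n$, an ordering $\omega$ of $[K]$, and a clock node. One step of $G$ advances the clock and acts on $(x,\omega)$ as follows.

- On entering selection stage $j$, the first $n_{j-1}$ entries of $\omega$ are shuffled uniformly.
- On entering the long stage, $x$ becomes $(x_2,\dots,x_n,\omega_1)$, and $\omega$ is redrawn uniformly.
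- At all other steps, $(x,\omega)$ is unchanged.

These operations are independent of the lane choices, and each preserves the uniform law on $(x,\omega)$. Hence $G$ is doubly stochastic. The number of agents is between $K^nL$ and $O(K^nL)$.

*Mixing.* Run two copies from arbitrary states. Their next rounds start $O(L)$ steps apart. Their delays $U$ can be coupled so that, with probability at least $1/2$, an offset $D$ between starting times decreases by $\min\{D,L/2\}$. Thus the clocks agree within $O(1)$ rounds with probability bounded below. From then on, use the same lanes and the same new orderings. The states agree after $n+1$ further rounds. Repeating this coupling a constant number of times shows that $G$ is irreducible and aperiodic, with $t_{\rm mix}\le C_1nL$.

*Amplification.* Fix an attack and a symbol $z$. For $z$ to be appended, it must be among the first $n_j$ entries of $\omega$ after selection stage $j$, for every $j$. By (3), this has probability at most $\psi$, conditionally on everything before the round.

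After the first $n+1$ rounds, a given agent is therefore visited in a given round with probability at most $\psi^n$. An attack preserves supports, so each round lasts at least $L$ steps and visits each agent at most once. The expected number of visits in $T$ steps is at most $n+1+(T/L+2)\psi^n$. Every stationary distribution thus has $w_i\le\psi^n/L$, and

$$
\operatorname{Amp}(G)=O\big((K\psi)^n\big)=O\big(K^{n(\theta+\eta/2)}\big).\tag{16}
$$

Finally, take the least $n\ge1$ with $K^n\ge2C_1nN/\tau$. Then $n=O(1+\log(N/\tau))$ and $K^n=O(nN/\tau)$. Take the largest $d$ with $C_1n2^d\le\tau$. The condition $\tau\ge C\log N$ ensures $d\ge1$. Now $K^nL\ge N$ and $t_{\rm mix}\le\tau$, and (16) gives (15). □

We now translate amplification into the quality of the learned policy. For a weight vector $w$, let $Q_w^*$ be the optimal robust Q-function for the reward $r_w=\sum_iw_ir^{(i)}$.

**Theorem 5** (MARQ under Attack)**.** *Run MARQ with $Q_0=0$ and $\alpha_t=1/(t+1)$. Suppose the behavior policy makes $(s_t,a_t)$ irreducible on the finite set of all state–action pairs.*

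*a. If the attack $W$ is irreducible and aperiodic, with stationary distribution $w$, then $Q^{(i)}_t\to Q_w^*$ almost surely for every $i$.*

*b. For every network $G$ and every environment in which agent 1 has at least two actions, there are rewards and an attack such that, almost surely, the greedy policy eventually earns at most $3/\operatorname{Amp}(G)$ times the optimal team value.*

*c. On the ring of Theorem 2b with $N$ odd, under any attack as in part a, every policy greedy for $Q_w^*$ earns at least $\zeta$ times the optimal team value.*

By (14), the fraction in part b is $O(N^{-(1-\kappa)})$ on every symmetric network. By Theorem 4, it is $O((t_{\rm mix}/N)^\theta)$ on every network. Hence MARQ can guarantee a constant fraction of the optimum only if $t_{\rm mix}=\Omega(N)$. Part c shows that a constant fraction is achievable.

*Proof.* For part a, the iterates are bounded by $1/(1-\gamma)$. Stacking the agents' tables gives $Q_{t+1}=W(Q_t+\alpha_tE_t)$ with $E_t$ bounded. Since $W^t-\mathbf 1w^\top$ decays geometrically and $\alpha_t\to0$, every table approaches $Q_t^w=\sum_iw_iQ_t^{(i)}$. Because $w^\top W=w^\top$, the table $Q^w_t$ follows update (5) with reward $r_w$, up to an error in the target that tends to zero.

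We use [15, Lemma 1], which concerns a finite-dimensional process

$$
\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)H_t(x).
$$

It states that $\Delta_t\to0$ almost surely under three conditions:

- The step sizes are adapted, lie in $[0,1]$, and have infinite sum and finite sum of squares in every coordinate.
- $\|\mathbb E[H_t\mid\mathcal F_t]\|_\infty\le\gamma\|\Delta_t\|_\infty+o(1)$ almost surely, with $\gamma<1$.
- The conditional variances of $H_t$ are at most a constant times $(1+\|\Delta_t\|_\infty)^2$.

Take $\Delta_t=Q_t^w-Q_w^*$. The first condition holds because every pair has a positive visit frequency. The second holds because the robust Bellman operator is a $\gamma$-contraction. The third follows from boundedness.

For part b, choose $i$, $W$ and $w$ attaining $\operatorname{Amp}(G)$, with $w$ supported on a single closed irreducible class. Replace the rows outside that class by the rows of $G$. Then $w$ is the unique stationary distribution. As $\delta\to0$, the stationary distribution of $(1-\delta)W+\delta G$ therefore tends to $w$. We may thus use an irreducible aperiodic attack with $Nw_i\ge\frac23\operatorname{Amp}(G)$.

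Fix an action $a^\circ$ of agent 1. When it is played, give reward 1 to agent $i$ and 0 to the others. Otherwise, give every agent $w_i/2$. Then $r_w$ equals $w_i$ in the first case and $w_i/2$ in the second, and

$$
Q^*_w=r_w+\frac{\gamma w_i}{1-\gamma}.
$$

By part a, agent 1 eventually chooses $a^\circ$ in every state. The team then earns $1/N$ per step, although $w_i/2$ was available. The ratio is $2/(Nw_i)\le3/\operatorname{Amp}(G)$.

For part c, we have $N(\min_iw_i)\bar r\le r_w\le N(\max_iw_i)\bar r$. The robust value of a policy is monotone and positively homogeneous in the reward. A policy optimal for $r_w$ therefore earns at least the fraction $\min_iw_i/\max_iw_i\ge\zeta$ of the optimal team value. □

## 5. NUMERICAL RESULT

In this section, we verify Assumption 1 and evaluate the exponents for common uncertainty sets.

Suppose $t\mapsto\log\beta(e^t)$ is concave where $\beta>0$, and its slope at its zero $\log\Lambda_*$ is $\kappa_*\in(0,1)$. The tangent line there gives Assumption 1.

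*Contamination.* Here $\varphi(u)=\rho+(1-\rho)u\ge u^{1-\rho}$, and the exponent is tight as $u\to1$. So $\kappa_{\rm mix}=1-\rho$. Moreover, $\beta(b)=(1-\rho)b/(1+\rho b)$ has the required concavity. For $0<\rho<1/2$,

$$
\Lambda_*=\frac1{1-2\rho},\qquad\kappa_*=\frac{1-2\rho}{1-\rho}.
$$

*Total variation.* Here $\varphi(u)=\min\{1,u+\rho\}$, so $\kappa_{\rm mix}\le1-\rho$. The function $\beta(b)=((1-\rho)b-\rho)_+/(1+\rho+\rho b)$ again has the required concavity. For $0<\rho<1/2$,

$$
\Lambda_*=\frac{1+2\rho}{1-2\rho},\qquad\kappa_*=1-4\rho^2 .
$$

*KL divergence.* Consider the range where $v=\varphi(u)<1$. Put

$$
z=\log\frac u{1-u},\qquad s=\log\frac v{1-v},\qquad M=\frac{v-u}{s-z}.
$$

Since $\log\beta(e^t)=-s(-t)$, we need $s$ to be convex in $z$. Differentiating $\mathrm{KL}(v\|u)=\rho$ gives $s'=M/(v(1-v))$. Differentiating again gives

$$
(v-u)\,v(1-v)\,\frac{s''}{s'}=\big(M-u(1-v)\big)\big(v(1-u)-M\big).
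$$

By the mean value theorem, $M=\xi(1-\xi)$ for some $\xi\in(u,v)$. Both factors on the right are therefore positive. With $\delta=\sqrt{1-e^{-2\rho}}$, evaluation at $v=1/2$ gives

$$
\Lambda_*=\frac{1+\delta}{1-\delta},\qquad\kappa_*=\frac{\delta}{\operatorname{artanh}\delta}<1 .
$$

*The $\chi^2$ divergence.* Here $\varphi(u)=\min\{1,u+\sqrt{\rho u(1-u)}\}$. For $\rho>0$, the continuous ratio $\log\varphi(u)/\log u$ is below 1, tends to $1/2$ at zero, and vanishes near one. Thus $\kappa_{\rm mix}<1$. The same holds for the KL ball, which contains the $\chi^2$ ball.

The table evaluates these formulas and the one-dimensional problems (4) at $\rho=0.1$, rounded to two decimals.

| Uncertainty set | $1-\kappa_{\rm mix}$ | $1-\kappa_{\rm rev}$ | $\Lambda_*$ | $1-\kappa_*$ |
|---|---|---|---|---|
| Contamination | 0.10 | 0.32 | 1.25 | 0.11 |
| Total variation | 0.24 | 0.36 | 1.50 | 0.04 |
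| KL | 0.41 | 0.46 | 2.48 | 0.06 |
| $\chi^2$ | 0.29 | 0.31 | – | – |

For example, under KL uncertainty of radius $0.1$, any agent of any symmetric network can be amplified by a factor of order about $N^{0.46}$. The best networks with logarithmic mixing time have amplification about $N^{0.41}$. A ring with forward-to-backward ratio 3 has bounded amplification.

## 6. CONCLUSION

In this paper, we determined how robust a Markov chain can be under $f$-divergence uncertainty. Reversible chains are governed by the one-step distortion of odds, whatever their mixing time. General chains are governed by the one-step distortion of probabilities, and they can trade speed for robustness at an exact exponent. For MARQ, a constant-factor guarantee against perturbed links requires a network that is both irreversible and slow. This conclusion concerns relative loss under linear averaging, and it does not cover protocols that relay identified messages. Two exponents remain open: the optimal one at imbalance strictly between 1 and $\Lambda_*$, and the optimal one for protecting all agents of a symmetric network at once.

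## 7. REFERENCES

[1] "Data-driven robust multi-agent reinforcement learning," in *IEEE International Workshop on Machine Learning for Signal Processing (MLSP)*, 2022.

[2] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, no. 2, pp. 257–280, 2005.

[3] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, no. 5, pp. 780–798, 2005.

[4] Y. Wang and S. Zou, "Online robust reinforcement learning with model uncertainty," in *Proc. Advances in Neural Information Processing Systems (NeurIPS)*, 2021.

[5] U. Hwang and S. Hong, "On practical robust reinforcement learning: Adjacent uncertainty set and double-agent algorithm," *arXiv preprint arXiv:2305.06657*, 2023.

[6] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," *arXiv preprint arXiv:2604.02791*, 2026.

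[7] A. Yu. Mitrophanov, "Sensitivity and convergence of uniformly ergodic Markov chains," *Journal of Applied Probability*, vol. 42, no. 4, pp. 1003–1014, 2005.

[8] M. Ben-Or and N. Linial, "Collective coin flipping," in *Randomness and Computation*, S. Micali, Ed., 1989.

[9] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, "Biased random walks," *Combinatorica*, vol. 16, no. 1, pp. 1–18, 1996.

[10] J. Haslegrave, T. Sauerwald, and J. Sylvester, "Time dependent biased random walks," *ACM Transactions on Algorithms*, vol. 18, no. 2, 2022. arXiv:2006.02475.

[11] S. Olesker-Taylor, T. Sauerwald, and J. Sylvester, "Time-biased random walks and robustness of expanders," *arXiv preprint arXiv:2412.13109*, 2024.

[12] B. Bukh and Q. Dubroff, "Faster random walks via infrequent steering," *arXiv preprint arXiv:2605.18712*, 2026.

[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.

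[14] M. Saks, "A robust noncryptographic protocol for collective coin flipping," *SIAM Journal on Discrete Mathematics*, vol. 2, no. 2, pp. 240–244, 1989.

[15] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Machine Learning*, vol. 38, pp. 287–308, 2000.
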